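# Learning One Convolutional Layer Beyond the Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Klivans and Meka showed that a ReLU convolutional filter can be learned from symmetric, well-conditioned inputs if a matrix $P$ built from the patches has no small eigenvalue. We ask what happens on all other patch structures, and show that one number decides the answer. Let $h$ be the largest integer such that $P$ has $h$ eigenvalues below $2^{-h}$. For *every* patch structure, proper learning to error $\epsilon$ is possible in time $(1/\epsilon)^{O(h)}$. At inverse-polynomial error it requires time $2^{\Omega(h)}$ under the nonuniform exponential time hypothesis. Both bounds hold up to polynomial factors.

As a consequence, circular padding makes a convolution exponentially hard to learn. Moreover, deleting a vanishing fraction of the patches from an ordinary stride-one convolution with filter size $r$ can raise the complexity from polynomial to $\exp(r^{\Omega(1)})$. No choice of strides raises it beyond $\exp(\tilde O(\sqrt r))$.

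## 1 Introduction

Hardness results for neural networks usually concern an architecture built for the reduction. They say little about whether a *given* architecture is hard. We study this question for the networks of Goel, Klivans and Meka [GKM18]. A *patch structure* is a list of distinct matrices $P_1,\dots,P_k\in\{0,1\}^{r\times n}$, each of which selects $r$ different coordinates of the input. A filter $w\in\mathbb R^r$ defines the network
$$f_w(x)=\frac1k\sum_{i=1}^k\sigma(w^TP_ix),$$
where $\sigma$ is a ReLU or leaky ReLU. We write $N=n+k$ for the size of the structure.

On symmetric, well-conditioned inputs, the Convotron algorithm of [GKM18] learns the filter in time polynomial in $N$ and $1/\lambda_{\min}(P)$, where $P=\sum_{i,j}P_iP_j^T$. Its authors ask which patch structures are easy to learn, and verify their condition for equally spaced patches. However, $P$ describes only the linear part of the network. When $P$ is nearly singular, one might hope to read the missing information from the nonlinear part, at least for some structures. We show that this cannot be done much faster than by exhaustive search, for any structure.

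### 1.1 Our Contributions

Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $P$. Define the *index* of the patch structure as
$$h=\max\{m:\lambda_m<2^{-m}\},$$
with $h=0$ if there is no such $m$.

- Every patch structure can be properly learned in time $(1/\epsilon)^{O(h)}\,\mathrm{poly}(N/\epsilon)$ (Theorem 1).
- Under the nonuniform exponential time hypothesis (ETH), every patch structure requires time $2^{\Omega(h)}/N$ at some $\epsilon=1/\mathrm{poly}(N)$ (Theorem 2). This is our main result.
- Hence, under ETH, a family of structures is properly learnable in quasi-polynomial time if and only if its index is polylogarithmic.
- Convolutions fall into three regimes (Section 5).

| Convolution | Index |
|---|---|
| Equal strides, $n\ge 2r-1$ [GKM18] | $h=0$ |
| Unequal strides | always $h\le\sqrt{2r\log_2k}$; $h=\Omega(r^{1/38})$ occurs with strides in $\{1,2\}$ |
| Circular padding, stride $d$ | $h\ge r-d$ |

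The lower bound is computational, since polynomially many examples always suffice. It applies to learners that output a filter, as Convotron does; we make no claim about improper learners. It uses the label noise allowed in [GKM18], except when the small eigenvalues are exactly zero. At inverse-polynomial error, the exponents in our two bounds differ by a factor $O(\log N)$.

### 1.2 Our Approach

The algorithm finds the linear part of the network by regression and searches over the span of the small eigenvectors. The lower bound hides a satisfying assignment of a formula in that span.

The difficulty is that the reduction cannot choose the patches, and every input reaches all $k$ neurons. We work near a reference filter and join its $k$ neurons by a minimum spanning tree. Each vertex and each edge of the tree can be activated with all other neurons switched off. The vertices impose linear inequalities on the filter. The neurons nearly cancel along a small eigenvector, so they must disagree across some edge. We turn these disagreements into about $h/4$ independent absolute values, which serve as Boolean variables.

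For unequal strides, we construct a polynomial with coefficients $0$ and $1$ that is exponentially small on an arc of the unit circle.

### 1.3 Related Work

Brutzkus and Globerson [BG17] proved NP-hardness for a filter with disjoint patches. Daniely and Vardi [DV20] gave conditional hardness of improper learning for such networks. Disjoint patches have index zero, so these results concern distributions outside the setting of [GKM18]. The same is true of the reduction style used for fully connected networks [BR92, GKMR21], which places no symmetry or conditioning requirement on the data. We know of no earlier computational lower bound for the model of [GKM18] with symmetric, well-conditioned inputs, or one that applies to each patch structure separately.

On the algorithmic side, Du, Lee and Tian [DLT18] analyzed gradient descent for strongly correlated patches. Du and Goel [DG18] extended Convotron to unknown output weights when the stride exceeds half the filter size. For Gaussian inputs, all positive combinations of ReLUs are now known to be learnable in polynomial time [DDWZ26, Zhe26]. Those algorithms rely on Gaussianity and do not return a shared filter.

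We borrow several classical devices. Encoding a bit by an absolute value is familiar from the hardness of real phase retrieval. Lemma 2 rests on the fact that a Euclidean minimum spanning tree lies in the Gabriel graph, and Lemma 3 uses Auerbach's maximum-volume argument. Polynomials with coefficients in $\{0,\pm1\}$ that are small near $1$ come from a well-known pigeonhole argument (see [BE97]). Coefficients in $\{0,1\}$ are more restrictive: with $k$ terms, the order of vanishing at $-1$ is at most $\log_2k$ (see [BM03]). Our construction combines the pigeonhole argument with the rounding of basic solutions, as in [BF81].

## 2 Preliminaries

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for an all-ones vector, and $t_+$ for $\max(t,0)$. Note that $P_iP_i^T=I$ and $P_i\mathbf 1=\mathbf 1$. Put $A=\sum_iP_i$, so that $P=AA^T$.

**Assumptions 1.**

(a) **Learning Model:** $\mathbb E[y\mid x]=f_{w_*}(x)$ for an unknown $w_*$ with $\|w_*\|\le1$, and $|y|\le n$.

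(b) **Distribution:** $x$ and $-x$ have the same law, $\|x\|\le n$, and $\Sigma=\mathbb E[xx^T]$ satisfies $\frac12I\preceq\Sigma\preceq2I$.

(c) **Activation Function:** $\sigma(t)=\alpha t+(1-\alpha)t_+$ for a fixed rational $\alpha\in[0,1)$. Constants may depend on $\alpha$.

A *learner with error $\epsilon\le1/2$* must, under every such distribution, output with probability at least $2/3$ a filter $w$ with
$$\mathrm{err}(w):=\mathbb E[(f_w(x)-f_{w_*}(x))^2]\le\epsilon .$$
In lower bounds the learner may be tailored to the patch structure. Formally, it is a randomized Boolean circuit that reads examples with $N^2$ bits after the binary point, and its *time* is its size.

By ETH we mean the following nonuniform version of the hypothesis of [IP01]: for some $c_0>0$ and all large $M$, circuits deciding 3SAT on $M$ variables have size at least $2^{c_0M}$.

### 2.1 Some Useful Properties

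Let $g_w(x)=\sum_i(w^TP_ix)_+$. We call $w^TP_ix$ the *pre-activation* of neuron $i$.

**Lemma 1.** *For all $w$ and $x$,*
$$kf_w(x)=\alpha\,w^TAx+(1-\alpha)g_w(x),\qquad kf_w(-x)=-w^TAx+(1-\alpha)g_w(x),\tag{1}$$
$$(1-\alpha^2)\,g_w(x)=k\big(f_w(x)+\alpha f_w(-x)\big).\tag{2}$$
*Under Assumptions 1, $\mathbb E[yx]=\frac{1+\alpha}{2k}\Sigma A^Tw_*$ and $\mathrm{err}(w)\le2\|w-w_*\|^2$.*

The last two statements are essentially Lemmas 1 and 2 of [GKM18]. The proof is in Appendix A.

## 3 Searching the Small Eigenspace

Let $q_1,\dots,q_r$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. By convention $\lambda_{r+1}=1$.

**Algorithm 1** (with parameter $0\le m\le r$)

1. From empirical moments, compute $\hat b=\frac{2k}{1+\alpha}\hat\Sigma^{-1}\hat{\mathbb E}[yx]$.
2. Set $\hat w=\sum_{j>m}\lambda_j^{-1}(q_j^TA\hat b)\,q_j$.
3. Let $\mathcal G$ consist of the points of norm at most $2$ in the grid of spacing $\sqrt{\epsilon/m}/4$ on $\mathrm{span}(q_1,\dots,q_m)$. If $m=0$, let $\mathcal G=\{0\}$.
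4. Return the filter in $\hat w+\mathcal G$ with the least square loss on fresh examples.

**Theorem 1.** *If $\lambda_{m+1}>0$, Algorithm 1 learns to error $\epsilon$ from $\mathrm{poly}(N,1/\epsilon,1/\lambda_{m+1})$ examples in time $(1/\epsilon)^{O(m)}\mathrm{poly}(N,1/\epsilon,1/\lambda_{m+1})$. For $m=h$ the time is $(1/\epsilon)^{O(h)}\mathrm{poly}(N/\epsilon)$.*

*Proof.* By Lemma 1 and Hoeffding's inequality, the stated number of examples gives $\|\hat b-A^Tw_*\|\le\sqrt{\epsilon\lambda_{m+1}}/4$ with probability $5/6$. The linear map in Step 2 has norm at most $\lambda_{m+1}^{-1/2}$. It sends $A^Tw_*$ to the projection of $w_*$ onto $\mathrm{span}(q_j:j>m)$. The rest of $w_*$ is within $\sqrt\epsilon/8$ of $\mathcal G$. So some candidate is within $\sqrt\epsilon/2$ of $w_*$, and its error is at most $\epsilon/2$.

Comparing volumes gives $|\mathcal G|\le(O(1/\epsilon))^{m/2}$. All candidates have norm at most $4$, so their square losses are at most $25n^2$. The expected square loss is $\mathrm{err}(w)$ plus a term independent of $w$. With probability $5/6$, $\mathrm{poly}(N/\epsilon)$ examples estimate all these expectations to within $\epsilon/4$, which suffices. Finally, $\lambda_{h+1}\ge2^{-h-1}$. ∎

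Taking $m=r$ shows that $\mathrm{poly}(N/\epsilon)$ examples suffice for every patch structure.

## 4 Many Small Eigenvalues are Hard

**Theorem 2.** *There is a constant $C$ with the following property. If a patch structure of index $h\ge C$ has a learner with error $N^{-C}$ and time $T$, then 3SAT on $\lfloor h/4\rfloor-1$ variables has circuits of size $(NT)^C$. In particular, ETH implies $T\ge2^{\Omega(h)}/N$.*

Throughout this section $M=\lfloor h/4\rfloor-1$ and $K=\mathrm{span}(q_1,\dots,q_h)$. We use only that $\dim K=h$ and
$$\|A^Tu\|\le2^{-h/2}\|u\|\qquad(u\in K).\tag{3}$$

### 4.1 Isolating Two Neurons

Our reference filter is $a=(1,2,\dots,r)^T$. Put
$$R=\|a\|,\qquad s=\mathbf 1^Ta,\qquad\tau=\frac1{8R},\qquad v_i=P_i^Ta .$$
The vector $v_i$ determines $P_i$. Thus the $v_i$ are distinct integer vectors of norm $R$, and
$$v_j^Tv_i\le R^2-1\qquad(j\ne i).\tag{4}$$
We simulate a threshold $\beta$ by the input $x[\beta]=x-(\beta/s)\mathbf 1$, for which
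$$w^TP_i\,x[\beta]=w^TP_ix-\beta\,(\mathbf 1^Tw)/s.\tag{5}$$
Fix a Euclidean minimum spanning tree on $v_1,\dots,v_k$. For an edge $\{i,j\}$, let $x_{ij}=v_i+v_j$.

**Lemma 2.** *Let $\{i,j\}$ be an edge, $\|x-x_{ij}\|\le\tau$, $u\perp\mathbf 1$ and $\|u\|\le\tau$. Then*
$$g_{a+u}\big(x[v_j^Tx]\big)=\big((v_i-v_j)^Tx+u^TP_ix\big)_++\big(u^TP_jx\big)_+ .$$

*Proof.* By (5), the two terms are the outputs of neurons $i$ and $j$. For any other neuron $p$,
$$(v_j-v_p)^Tx_{ij}=\tfrac12\left(\|v_p-v_i\|^2+\|v_p-v_j\|^2-\|v_i-v_j\|^2\right).$$
Since the tree is minimal, one of the first two distances is at least the third. So this integer is positive. As $\|x\|\le3R$, the pre-activation of neuron $p$ is at most $-1+2R\tau+3R\tau<0$. ∎

### 4.2 Finding Absolute Values

Let $K_0=K\cap\{a,\mathbf 1\}^\perp$. Its dimension is at least $4M+2$.

**Lemma 3.** *There are $1\le\Gamma\le N^{O(1)}$, vectors $u_1,\dots,u_M\in K_0$, inputs $x_1,\dots,x_M$ and numbers $c_1,\dots,c_M$, all of norm at most $\Gamma$, with the following property. If $U$ is the matrix with columns $u_l$, then*
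$$g_{a+Ut}(x_l)=c_l+|t_l|\qquad\text{for all }l\text{ and all }\|t\|_\infty\le1/\Gamma .$$
*Moreover $U$ has a left inverse $U^+$ of norm $N^{O(1)}$.*

*Proof.* For an edge $\{i,j\}$, write $D=P_i-P_j$. There are two cases. In both, we take $\Gamma$ large enough that $\|t\|_\infty\le1/\Gamma$ implies $\|Ut\|\le\tau$ and $\|t\|_\infty\le\tau/3$.

**Case 1: for some edge, $\|D^Tu\|\ge\|u\|/(4k)$ on a subspace of $K_0$ of dimension $2M+3$.**

Inside this subspace, keep the vectors orthogonal to $P_ix_{ij}$, $P_jx_{ij}$ and $D(v_i-v_j)$. At least $2M$ dimensions remain. The matrix
$$(P_i+P_j)D^T=P_jP_i^T-P_iP_j^T$$
is antisymmetric, so its bilinear form vanishes on an $M$-dimensional subspace $W$ of what remains.

Take an orthonormal basis $z_1,\dots,z_M$ of $D^TW$. Let $u_l\in W$ satisfy $D^Tu_l=2z_l/\tau$, so that $\|u_l\|\le8k/\tau$. Then
$$(Ut)^T(P_i+P_j)z_l=0,\qquad(Ut)^T(P_i-P_j)z_l=2t_l/\tau .$$
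For $x=x_{ij}+\tau z_l$ we therefore have $(v_i-v_j)^Tx=0$, $(Ut)^TP_ix=t_l$ and $(Ut)^TP_jx=-t_l$. Set $x_l=x[v_j^Tx]$ and $c_l=0$, and apply Lemma 2.

**Case 2: no edge has such a subspace.**

Call $(i,j,x)$ *admissible* if $\{i,j\}$ is an edge, $\|x-x_{ij}\|\le\tau$ and $(v_i-v_j)^Tx\ge\tau/3$. For each oriented edge, the admissible $x$ form a compact set. Since $\|v_i-v_j\|\ge1$, this set contains a ball of radius $\tau/3$.

*Claim.* Let $K'\subseteq K_0$ have dimension at least $2M+4$. Then for some admissible triple, the projections of $P_ix$ and $P_jx$ onto $K'$ span a parallelogram of area at least $\gamma=\tau^2/(72k)$.

To see this, take a unit vector $u\in K'$. If every edge had $\|D^Tu\|<1/k$, then $\|P_p^Tu-P_1^Tu\|<1$ for all $p$. This would give $\|A^Tu\|\ge k-(k-1)=1$, contrary to (3). So fix an edge with $\|D^Tu\|\ge1/k$. Since Case 1 fails, there is a unit vector $u'\in K'\cap u^\perp$ with $\|D^Tu'\|<1/(4k)$. Consider the quadratic form
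$$\begin{aligned}\Delta(x)&=(u^TP_ix)(u'^TP_jx)-(u'^TP_ix)(u^TP_jx)\\&=(u'^TP_ix)(u^TDx)-(u^TP_ix)(u'^TDx).\end{aligned}$$
For any vectors $b,b'$, some unit $z$ has $|b^Tz|\,|b'^Tz|\ge\|b\|\|b'\|/2$: bisect the smaller angle between their lines. Applying this to $P_i^Tu'$ and $D^Tu$ gives $|\Delta(z)|\ge\frac1{2k}-\frac1{4k}$. If $x^0$ is the center of the admissible ball, then
$$\Delta(x^0+\tau z/3)+\Delta(x^0-\tau z/3)-2\Delta(x^0)=\tfrac29\tau^2\Delta(z).$$
So $|\Delta|\ge\gamma$ at one of these three points. The area in question is at least $|\Delta|$, which proves the claim.

Now choose $M$ admissible triples. Let $b_l,b_l'$ be the projections onto $K_0$ of the vectors $P_ix,P_jx$ of the $l$-th triple. Make the choice that maximizes the $2M$-dimensional volume spanned by all these vectors.

The claim applies to the orthogonal complement in $K_0$ of any $2M-2$ or fewer vectors. Adding triples one at a time shows that the maximum is positive. Furthermore, each pair $b_l,b_l'$ has area at least $\gamma$ after projecting away the other pairs, since otherwise replacing its triple would increase the volume. All these vectors have norm at most $3R$. Hence each is at distance at least $\gamma/(3R)$ from the span of the other $2M-1$.

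The dual basis vectors $b_l^*,b_l'^*$ therefore have norm at most $3R/\gamma$. Put $u_l=-b_l^*+2b_l'^*$. For the $l$-th triple, set $x_l=x[v_j^Tx]$ and $c_l=(v_i-v_j)^Tx\ge\tau/3$. Lemma 2 gives
$$g_{a+Ut}(x_l)=(c_l-t_l)+(2t_l)_+=c_l+|t_l| .$$

In both cases $|t_l|=|g_{a+Ut}(x_l)-g_a(x_l)|\le k\Gamma\|Ut\|$ for small $t$. By scaling, $\|t\|_\infty\le k\Gamma\|Ut\|$ for all $t$, which bounds the pseudoinverse of $U$. ∎

### 4.3 Imposing Linear Inequalities

A *test* is a pair $(x,c)$. A filter $w$ *passes it within $\zeta$* if $|g_w(x)-c|\le\zeta$. Put $\rho=\tau^2/(3\sqrt r)$.

**Lemma 4.** *Consider $N^{O(1)}$ inequalities $q^Tu\le b$ with $\|q\|\le1$ and $|b|\le1$. There is an explicit list of $N^{O(1)}$ tests, with inputs of norm $N^{O(1)}$, such that:*

*(a) If $u\in\{a,\mathbf 1\}^\perp$ has norm at most $\rho$ and satisfies the inequalities, then $a+u$ passes all tests exactly.*

*(b) If any $w\in\mathbb R^r$ passes all tests within $\zeta\le\rho/(6r)$, then $g_w=g_{a+u}$ for some $u$ that satisfies each inequality up to $6r\zeta/\tau$.*

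*Proof.* There are three kinds of tests.

- (T0) The input $\mathbf 1$, with value $ks$.
- (T1) For each $i$, the input $v_i[R^2-\rho]$, with value $\rho$.
- (T2) The inputs $(v_i+\tau z)[R^2+\tau(v_i^Tz+b)]$, with value $0$. We take every $i$ and every signed coordinate vector $z$, with $b=\rho$. For each given inequality we also take $i=1$, $z=P_1^Tq$ and its bound $b$.

(a) Neuron $i$ has pre-activation $\rho$ in (T1) and $\tau(u^TP_iz-b)\le0$ in (T2). By (4), every other neuron has pre-activation at most $-1+2R\tau+2R\|u\|+\tau<0$. Test (T0) is immediate.

(b) Put $\zeta'=3r\zeta\le\rho/2$ and $p_j=P_j^Tw$. Test (T0) gives $|\mathbf 1^Tw-s|\le\zeta$. All thresholds lie in $[0,2rs]$, because $R^2\le rs$. So replacing $(\mathbf 1^Tw)/s$ by $1$ in (5) changes each pre-activation by at most $2r\zeta$.

We first locate $w$. In the $i$-th test (T1), some neuron $j=\pi(i)$ is active. Hence $p_j^Tv_i\ge R^2-\rho-\zeta'$. For the same neuron and every signed coordinate vector $z$, (T2) gives
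$$p_j^Tv_i-R^2+\tau\big((p_j-v_i)^Tz-\rho\big)\le\zeta' .$$
Together these imply
$$\|P_{\pi(i)}^Tw-v_i\|_\infty\le\rho+(\rho+2\zeta')/\tau\le\tau/\sqrt r<1/2 .$$
Round $w$ to the nearest integer vector $\tilde w$. Then $P_{\pi(i)}^T\tilde w=P_i^Ta$ for all $i$. It follows that $\tilde w=Qa$ for a permutation matrix $Q$, and that $P_{\pi(i)}=QP_i$. The patches are distinct, so $\pi$ is a permutation. Thus $u=Q^Tw-a$ satisfies $g_{a+u}=g_w$ and $\|u\|\le\tau$.

Now apply the tests to $a+u$. In (T1), the neurons other than $i$ have pre-activation at most $-1+R\tau+\rho+\zeta'<0$. Neuron $i$ has pre-activation $\rho+a^Tu$ up to $2r\zeta$, so $|a^Tu|\le\zeta'$. For each given inequality, neuron $1$ in (T2) gives $a^Tu+\tau(q^Tu-b)\le\zeta'$. Hence $q^Tu\le b+2\zeta'/\tau$. ∎

### 4.4 The Reduction

**Lemma 5.** *There is $\zeta=N^{-O(1)}$ such that, given the objects of Lemma 3, any 3-CNF formula on $M$ variables can be converted in polynomial time into $N^{O(1)}$ tests with $\|x\|\le1$ and the following properties.*

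*(a) If the formula is satisfiable, then $a+u$ passes all tests exactly for some $u\in K$ with $\|u\|\le\rho$.*

*(b) If some filter passes all tests within $\zeta$, then the formula is satisfiable.*

*Proof.* Repeat literals so that every clause has three. Let $\eta=\rho/(2M\Gamma)$ and write $t=U^+u$. Impose the following linear constraints on $u$:
$$u=Ut,\qquad\|t\|_\infty\le\eta,\qquad\pm t_{l_1}\pm t_{l_2}\pm t_{l_3}\ge-\eta\ \text{ for each clause}.$$
The signs are those of the literals in the clause. After division by $N^{O(1)}$, these constraints have the form required by Lemma 4. Take the tests of that lemma and add the tests $(x_l,c_l+\eta)$.

A satisfying assignment gives $t\in\{\pm\eta\}^M$. Then $u=Ut$ proves (a).

For (b), take $u$ from Lemma 4(b). It violates each constraint by at most $N^{O(1)}\zeta$, where the exponent does not depend on $\zeta$. For small enough $\zeta=N^{-O(1)}$ we get $\|t\|_\infty\le2\eta\le1/\Gamma$. Lemma 3 then yields
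$$\big||t_l|-\eta\big|\le\zeta+k\Gamma\|u-Ut\|\le\eta/2 .$$
Every clause sum exceeds $-3\eta/2$, so one of its terms is positive. Thus the signs of $t$ satisfy the formula.

Finally, divide all tests and $\zeta$ by a common factor $N^{O(1)}$ to obtain $\|x\|\le1$. ∎

*Proof of Theorem 2.* If $T>2^{h/2}/10$, exhaustive search gives the required circuit. Assume otherwise. The objects of Lemma 3 depend only on the patch structure, and we hard-wire them.

**Inputs.** Given a formula, draw a pair $(x,c)$ as follows. With probability $1/2$ it is a uniformly random test from Lemma 5. Otherwise it is $(-\lceil\sqrt n\rceil e_j,0)$ for a uniformly random coordinate vector $e_j$. Give the learner $x$ or $-x$ with equal probability. This distribution satisfies Assumption 1(b), and each point of its support has probability at least $N^{-O(1)}$.

**Labels.** Draw $y\in\{\pm n\}$ with mean
$$\frac{\alpha\,a^TAx+(1-\alpha)c}{2Rk}\ \text{ at }x,\qquad\frac{-a^TAx+(1-\alpha)c}{2Rk}\ \text{ at }-x,$$
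clipped to $[-n,n]$ if necessary.

**Decision.** If the learner returns $w$, accept when $2Rw$ passes the tests of Lemma 5 within $\zeta/2$. By Lemma 5(b), an unsatisfiable formula is never accepted.

Suppose the formula is satisfiable. Take $u$ from Lemma 5(a) and let $w_*=(a+u)/(2R)$, which has norm at most $1$. All entries of $a+u$ are positive, so $g_{a+u}(-e_j)=0$. Thus $g_{a+u}(x)=c$ for every pair we draw. By (1) and (3), our label means differ from $f_{w_*}(\pm x)$ by at most $|u^TAx|\le2^{-h/2}n$.

Each simulated example is therefore within total variation distance $2^{-h/2}/2$ of a genuine example for $w_*$ with labels $\pm n$. The learner reads at most $T$ examples. So with probability more than $1/2$ it returns $w$ with $\mathrm{err}(w)\le N^{-C}$. In that event $|f_w-f_{w_*}|\le N^{O(1)-C/2}$ at every point of the support. By (2), $2Rw$ passes all tests within $\zeta/4$ if $C$ is large, and we accept.

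**Precision.** Round the test inputs to $N^2$ bits before choosing their sign, and compute with polynomially many bits. This changes the label means by $N^{O(1)}2^{-N^2}$, so the distance per example remains below $2^{-h/2}$. Since $\sum_j(g_w(e_j)+g_w(-e_j))=k\|w\|_1$, a successful output has norm $N^{O(1)}$. We reject larger outputs, and on the others rounding changes the final check by less than $\zeta/4$.

We obtain a randomized circuit of size $(NT)^{O(1)}$ with one-sided error at most $1/2$. There are $2^{O(M^3)}$ formulas. After $O(M^3)$ repetitions, some fixed choice of the random bits works for all of them. ∎

If the proof is run with $K=\ker P$ and $h=\dim\ker P$, then $u^TAx=0$ and the means above can be used as the labels. So the bound $2^{\Omega(\dim\ker P)}/N$ holds in the realizable setting, with labels exact up to rounding.

Theorems 1 and 2 immediately give the following.

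**Corollary 1.** *Assume ETH. A family of patch structures is properly learnable in time $\exp(\mathrm{polylog}(N/\epsilon))$ if and only if $h\le\mathrm{polylog}\,N$. Polynomial time requires $h=O(\log N)$. Polynomial time suffices if all but $O(1)$ eigenvalues of $P$ are at least $N^{-O(1)}$.*

## 5 Which Convolutions are Hard to Learn?

For a one-dimensional convolution with equal strides and $n\ge2r-1$, [GKM18] proved $\lambda_1\ge1/2$. We examine two small changes to this structure.

### 5.1 Circular Padding

Let the stride $d$ divide $n$, and let $d\le r\le n$. For $1\le i\le n/d$, patch $i$ reads positions $(i-1)d+1,\dots,(i-1)d+r$ modulo $n$.

**Corollary 2.** *Under ETH, properly learning this network to some error $n^{-O(1)}$ requires time $2^{\Omega(r-d)}/\mathrm{poly}(n)$, even in the realizable setting.*

*Proof.* The entry $A_{pj}$ is $1$ if $p\equiv j\pmod d$ and $0$ otherwise. So $A$ has rank $d$ and $\dim\ker P=r-d$. ∎

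### 5.2 Unequal Strides

Now let the patches be translates of one window, without wrap-around. The window and the set of offsets may be arbitrary finite subsets of a grid of any dimension.

**Corollary 3.** *Every such structure has $h\le\sqrt{2r\log_2k}$. It is therefore properly learnable in time $(1/\epsilon)^{O(\sqrt{r\log k})}\mathrm{poly}(N/\epsilon)$.*

*Proof.* The vector $A^Tw$ is the convolution of $w$ with the indicator of the offsets. A product of nonzero polynomials is nonzero, so the integer matrix $P$ is positive definite. Since $\|A\|\le k$, we get $1\le\det P\le2^{-h^2}k^{2r}$. ∎

So Convotron's eigenvalue is always positive here. The problem can nevertheless be hard.

**Theorem 3.** *For infinitely many $r$, one can delete an $o(1)$ fraction of the patches of the one-dimensional stride-one convolution with $n=2r-1$, no two of them adjacent, so that $h=\Omega(r^{1/38})$. Under ETH, properly learning the resulting network to some error $r^{-O(1)}$ requires time $2^{\Omega(r^{1/38})}$.*

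We have not optimized the exponent, and we do not know whether it can be raised to $1/2$. For a finitely supported sequence $G$, write $\hat G(\theta)=\sum_tG(t)e^{\mathrm it\theta}$. The following lemma, proved in Appendix B, supplies the pattern of deletions.

**Lemma 6.** *For every large $m$ there are an even $L=O(m^{36})$, a real $\theta_0$ and $\chi:\{0,\dots,L-1\}\to\{0,1\}$ such that*
$$|\hat\chi(\theta)|\le2^{-m}\qquad\text{for all real }\theta\text{ with }|\theta-\theta_0|\le1/L .$$
*The sequence $\chi$ has at most $L/m^{12}$ zeros, all at even positions.*

*Proof of Theorem 3.* Let $r=16m^2L=O(m^{38})$. Of the offsets $t=0,\dots,r-1$, keep those with $\chi(t\bmod L)=1$. Their indicator is a sum of $16m^2$ translates of $\chi$, so $\|A^Tw\|\le16m^2\|\chi*w\|$.

Let $b$ be the law of a sum of $2m$ independent uniform elements of $\{0,\dots,8L-1\}$. It is supported on $[0,16mL)$. For $1/L\le|\psi|\le\pi$,
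$$|\hat b(\psi)|\le\left(\frac{\pi}{8L|\psi|}\right)^{2m}\le4^{-m}.$$
Let $t_*$ maximize $b$, and put $w_0(t)=b(t)\cos(\theta_0(t-t_*))$. Then $\|w_0\|\ge b(t_*)\ge1/(16mL)$.

Within distance $1/L$ of $\pm\theta_0$ modulo $2\pi$, we have $|\hat\chi|\le2^{-m}$ and $|\hat w_0|\le1$. Elsewhere $|\hat\chi|\le L$ and $|\hat w_0|\le4^{-m}$. For large $m$, Parseval's identity gives $\|\chi*w_0\|\le2^{-m}$.

A filter of length $r$ has room for $m$ disjoint translates of $w_0$. Every nonzero $u$ in their span satisfies
$$\|A^Tu\|\le16m^2\cdot2^{-m}\cdot16mL\sqrt m\,\|u\|<2^{-m/2}\|u\| .$$
Hence $\lambda_m<2^{-m}$ and $h\ge m$. Theorem 2 gives the time bound. ∎

## A Proof of Lemma 1

We have $\sigma(t)=\alpha t+(1-\alpha)t_+$ and $\sigma(-t)=-t+(1-\alpha)t_+$. Summing over patches gives (1), and (2) follows. By symmetry and (1),
$$\mathbb E[yx]=\tfrac12\mathbb E\big[(f_{w_*}(x)-f_{w_*}(-x))x\big]=\tfrac{1+\alpha}{2k}\Sigma A^Tw_* .$$
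Since $\sigma$ is $1$-Lipschitz, Jensen's inequality gives $\mathrm{err}(w)\le\frac1k\sum_i\mathbb E[((w-w_*)^TP_ix)^2]\le2\|w-w_*\|^2$. ∎

## B Constructing the Pattern of Deletions

We use Markov's inequality: a real or complex polynomial $q$ of degree at most $d$ satisfies $\max_I|q'|\le(2d^2/|I|)\max_I|q|$ on every real interval $I$. In this appendix $m$ is large and
$$D=m^3,\qquad S=400D^4,\qquad\theta_0=\frac\pi{2S},\qquad z=e^{\mathrm i\theta_0}.$$
We first build signed sequences whose transforms near $\theta_0$ take each dyadic size from $1$ down to $4^{-m}$.

**Lemma B.1.** *For $0\le\ell\le2m$ there is $G_\ell:\mathbb Z\to\{0,\pm1\}$, supported on at most $2D$ even integers in $[-2SD,2SD]$, such that*
$$2^{-\ell-1}\le|\hat G_\ell(\theta)|\le2^{-\ell+1}\qquad\text{for all complex }\theta\text{ with }|\theta-\theta_0|\le S^{-2}.$$

*Proof.* As $X$ ranges over the subsets of $\{1,\dots,D\}$, the vector $(\sum_{j\in X}j^{2p})_{0\le p<m}$ takes at most $2^mD^{m^2}<2^D$ values. Two subsets therefore agree. Their difference is a nonzero $c\in\{0,\pm1\}^D$ with $\sum_jc_jj^{2p}=0$ for $0\le p<m$.

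Let $F(\phi)=2\sum_jc_j\cos j\phi$. Taylor's theorem gives $|F|\le2D/(2m)!<4^{-m}$ on $[0,1/D]$. The mean of $F^2$ on $[0,\pi]$ is at least $2$. So there is a least $\phi_\ell>0$ with $|F(\phi_\ell)|=2^{-\ell}$, and it lies in $(1/D,\pi]$.

Write $F(\phi)=\Phi(\cos\phi)$ with $\deg\Phi\le D$. Then $|\Phi|\le2^{-\ell}$ on $[\cos\phi_\ell,1]$, an interval of length at least $1/(3D^2)$. Markov's inequality gives $|\Phi^{(p)}(\cos\phi_\ell)|\le(6D^4)^p2^{-\ell}$. For complex $\phi$ with $|\phi-\phi_\ell|\le4/S$ we have $|\cos\phi-\cos\phi_\ell|\le8/S$, and so
$$|F(\phi)-F(\phi_\ell)|\le2^{-\ell}\big(e^{48D^4/S}-1\big)\le2^{-\ell-1}.$$
Choose an even integer $s_\ell\in(0,2S]$ with $|s_\ell\theta_0-\phi_\ell|\le\theta_0$. Put $G_\ell(\pm js_\ell)=c_j$, so that $\hat G_\ell(\theta)=F(s_\ell\theta)$. If $|\theta-\theta_0|\le S^{-2}$, then $|s_\ell\theta-\phi_\ell|\le4/S$, and the claim follows. ∎

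*Proof of Lemma 6.* Let
$$B=S(20mD+1),\qquad J=800Bm^4,\qquad L=JB=O(m^{36}).$$
Note that $z^B=\mathrm i$. For $0\le\nu<J$ and $0\le\ell\le2m$, let $G_{\nu\ell}$ be $G_\ell$ translated by $t_{\nu\ell}=\nu B+(6\ell+4)SD$. These sequences have disjoint supports, consisting of even integers in $(0,L)$. For signs $\xi_{\nu\ell}\in\{\pm1\}$, define on $\{0,\dots,L-1\}$
$$\chi_0=1-\tfrac12\sum_{\nu,\ell}|G_{\nu\ell}|,\qquad\chi=\chi_0+\tfrac12\sum_{\nu,\ell}\xi_{\nu\ell}G_{\nu\ell}.$$
For any signs, $\chi$ takes values in $\{0,1\}$. It has at most $2DJ(2m+1)\le L/S$ zeros, all at even positions. We will choose the signs one level $\ell$ at a time.

Let $\mathcal W$ be the space of complex polynomials of degree less than $m$, with the supremum norm on $[0,L]$. A sequence $G$ defines the functional $\Lambda_G(q)=\sum_tG(t)z^tq(t)$ on $\mathcal W$. Write $\Lambda_{\nu\ell}$ for $\Lambda_{G_{\nu\ell}}$, and put $H=2Bm^2$. In Steps 1 and 2, $q$ has norm $1$, so $|q^{(p)}|\le(2m^2/L)^p$ on $[0,L]$.

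**Step 1: the initial error.** The sequence $\chi_0$ has period $B$ and values in $[0,1]$. Also $z^{2B}=-1$, and $4B$ divides $L$. Splitting the positions into pairs $\{t,t+2B\}$ gives
$$|\Lambda_{\chi_0}(q)|\le\frac L2\cdot2B\cdot\frac{2m^2}L=H .$$

**Step 2: the available corrections.** Fix $\ell$ and let $\mu_p=\sum_tG_\ell(t)z^tt^p$. Lemma B.1 and Cauchy's estimate give $2^{-\ell-1}\le|\mu_0|\le2^{-\ell+1}$ and $|\mu_p|/p!\le4|\mu_0|S^{2p}$. Expand $q$ around $t_{\nu\ell}$. Since $2m^2S^2/L\le1/400$,
$$\Lambda_{\nu\ell}(q)=z^{t_{\nu\ell}}\sum_p\frac{\mu_p}{p!}q^{(p)}(t_{\nu\ell})=\mathrm i^\nu\omega\,\big(q(t_{\nu\ell})+\delta_\nu\big),$$
where $|\delta_\nu|\le0.1$ and $\omega=z^{t_{0\ell}}\mu_0$ does not depend on $\nu$. In particular $\|\Lambda_{\nu\ell}\|\le3\cdot2^{-\ell}$.

Choose $t_*\in[0,L]$ with $|q(t_*)|=1$. Take a closed subinterval of $[0,L]$ of length $L/(20m^2)$ containing $t_*$. On it $|q(t)-q(t_*)|\le0.1$, and it contains $t_{\nu\ell}$ for $40Bm^2$ consecutive values of $\nu$. Every complex number $y$ satisfies $|\mathrm{Re}\,y|+|\mathrm{Re}\,\mathrm iy|\ge|y|$. So two consecutive such values of $\nu$ contribute at least $0.6|\omega|\ge0.3\cdot2^{-\ell}$ to $\sum_\nu|\mathrm{Re}\,\Lambda_{\nu\ell}(q)|$. Hence
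$$\tfrac12\sum_\nu|\mathrm{Re}\,\Lambda_{\nu\ell}(q)|\ge H2^{-\ell}.$$
The left side is the support function at $q$ of the compact convex set
$$Z_\ell=\Big\{\tfrac12\sum_\nu\xi_\nu\Lambda_{\nu\ell}:\xi\in[-1,1]^J\Big\}.$$
By the separation theorem, $Z_\ell$ contains every functional of norm at most $H2^{-\ell}$.

**Step 3: choosing the signs.** Suppose the signs of all levels below $\ell$ have been chosen so that
$$\Psi_\ell=\Lambda_{\chi_0}+\tfrac12\sum_{\ell'<\ell}\sum_\nu\xi_{\nu\ell'}\Lambda_{\nu\ell'}$$
has norm at most $H2^{-\ell}$. Step 1 gives this for $\ell=0$. By Step 2, the polytope of all $\xi\in[-1,1]^J$ with $\frac12\sum_\nu\xi_\nu\Lambda_{\nu\ell}=-\Psi_\ell$ is nonempty. It is cut out of the cube by $2m$ real equations, so a vertex has at most $2m$ coordinates outside $\{\pm1\}$. Round those coordinates to the nearest sign, and use the result as the signs of level $\ell$. Then
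$$\|\Psi_{\ell+1}\|\le3m2^{-\ell}\le H2^{-\ell-1}.$$
After level $2m$ we have $\|\Lambda_\chi\|\le3m4^{-m}$.

Finally, let $\psi$ be real with $|\psi|\le1/L$, and let $q(t)=\sum_{p<m}(\mathrm i\psi t)^p/p!$. On $[0,L]$ this polynomial is within $1/m!$ of $e^{\mathrm i\psi t}$, so its norm is at most $2$. For large $m$,
$$|\hat\chi(\theta_0+\psi)|\le|\Lambda_\chi(q)|+L/m!\le6m4^{-m}+L/m!\le2^{-m}.\qquad∎$$
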